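\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tilL}{\tilde{L}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Maximal-Error Capacity Regions of Weakly Interfering Multiple-Access Channels via Reverse Wringing}
\author{Claude}
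\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity region of the multiple-access channel under the maximal probability of error, with deterministic encoders, is determined for two families of channels. The first consists of the real Gaussian channels with any number of single-antenna users and arbitrary powers, whose unit-norm signature vectors have a Gram matrix within $1/3$ of the identity in operator norm. The second is an open set of two-user discrete-memoryless channels. These are the small perturbations, subject to a tie-breaking condition, of two parallel channels with positive entries and linearly independent rows. In both cases the entire region has a single-letter form, in which each rate constraint is minimized over the couplings of the input distributions. The region is strictly smaller than the average-error region for every non-orthogonal channel in the first family, and for a fraction of the second that tends to one as the perturbation shrinks. The converse rests on a technique that we call reverse wringing, which creates a prescribed dependence between arbitrary codebooks. It is also shown that rates achievable at blocklength $n$ with fixed maximal error exceed the maximal-error capacity region by at most $O(1/\sqrt n)$. This holds for every two-user Gaussian channel, and for every two-user discrete channel whose input pairs have distinct output distributions.
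\end{abstract}

\section{Introduction}

A code for the multiple-access channel (MAC) can be required to work on average over the messages, or for every tuple of messages. With one transmitter the two requirements give the same capacity, because the worse half of a codebook can be discarded. With two transmitters the bad messages come in pairs, and the pairs that remain need not form a code. The average-error capacity region was found in \cite{Ahlswede1971,Liao1972} for discrete channels, in \cite{Wyner1974,Cover1975} for the scalar Gaussian channel, and in \cite{Verdu1986} for the Gaussian channel with signature vectors. Dueck \cite{Dueck1978} showed that the maximal-error region $\Cmax$ can be strictly smaller. Private randomness at the encoders removes the difference \cite{Cai2014}, so all encoders in this paper are deterministic.

The average-error theory has since become very precise. The strong converse was proved in \cite{Dueck1981,Ahlswede1982} by wringing. Kosut \cite{Kosut} introduced the wringing dependence, and used it to show that blocklength-$n$ rates exceed the capacity region by at most $O(1/\sqrt n)$. The coefficient of this term has now been found at the corner points of the Gaussian MAC \cite{Tan2026} and for a broad class of discrete channels \cite{YavasTan}.

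Under the maximal error criterion, even the first-order term is unknown in general. The exact results of which we are aware concern channels with special structure. For instance, the two regions coincide for the binary switching channel \cite{Vanroose1988}, and Ahlswede and Cai \cite{AhlswedeCai} found the list-decoding region of deterministic channels whose output reveals one input. The maximal-error converse of Wei and Kosut \cite{Wei2021} is expanded around the \emph{average-error} sum capacity. As Kosut points out in \cite[Sec.~V-C]{Kosut}, this leaves a gap between the bounds that does not vanish with $n$.

We close this gap for two families of channels in which the users interfere weakly. As an illustration, suppose that two users with powers $P_1,P_2$ transmit in unit Gaussian noise along unit vectors with inner product $r$. We prove that if $|r|\le1/3$, then for all powers $\Cmax$ is given by $R_k\le\frac12\log(1+P_k)$ and
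\be\label{eq:two_user}
R_1+R_2\le\frac12\log\left[(1-r^2)P_1P_2+\frac{s+\sqrt{s^2-4r^2P_1P_2}}{2}\right],\qquad s=1+P_1+P_2 .
\ee
Under average error, the last fraction is replaced by $s$. Our results are as follows.
\begin{itemize}
\item Thm.~\ref{thm:gaussian} determines $\Cmax$ for the Gaussian MAC with any number of users and any powers, if the Gram matrix of the signatures is within $1/3$ of the identity.
\item Thm.~\ref{thm:discrete} determines $\Cmax$ for two-user discrete channels close to a pair of parallel channels with positive entries and linearly independent rows, under a tie-breaking condition. To our knowledge this is the first open set of discrete channels on which $\Cmax$ is known and differs from the average-error region.
\item Thm.~\ref{thm:general} needs no weakness assumption. For two-user discrete channels with distinct rows, and for all two-user Gaussian channels, it gives the maximal-error counterpart of the bound in \cite{Kosut}, namely $\calR(n,\eps)\subseteq\Cmax+O(1/\sqrt n)$. In particular the strong converse holds for $\Cmax$ on these channels.
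\end{itemize}

A maximal-error code remains reliable when its messages are dependent. Thus every coupling of the codebooks yields a converse bound, and the task is to exhibit a harmful coupling. This is easy for random codebooks, which contain many pairs of every nearby joint type. An arbitrary codebook, however, is an exponentially small set that may have been designed to avoid such pairs. Wringing removes dependence from a code, whereas we must insert it. We do so by coupling noisy observations of the codewords, and then passing back to the codewords by Bayes' rule. The resulting coupling falls short of the ideal one by an amount that is quadratic in the Wasserstein distances of these observations from i.i.d. The same distances reduce the entropy of the channel output. When the interference is weak the second effect dominates, so the two cancel and the bound is exact.

Several ingredients come from earlier work. Rate constraints that are minimized over couplings go back, as far as we know, to the list-decoding bounds of \cite{AhlswedeCai}, and we claim no novelty for their form. Decoding by a list followed by pairwise tests is familiar from the arbitrarily varying channel \cite{CK1981}. Our version of Fano's inequality is taken from \cite{Liu2019,PV2014}. Transportation inequalities were used for network converses in \cite{PW2016,Bai2023}.

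Sec.~\ref{sec:prelim} sets up the problem, and Sec.~\ref{sec:reverse} develops reverse wringing. Sec.~\ref{sec:fbl} contains the finite blocklength bounds. The three theorems are stated and proved in Sec.~\ref{sec:asymptotic}. Examples follow in Sec.~\ref{sec:examples}, and open questions in Sec.~\ref{sec:conclusion}. Supporting calculations are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, and $[K]=\{1,\dots,K\}$. For $S\subseteq[K]$ we write $x_S=(x_k)_{k\in S}$, $R_S=\sum_{k\in S}R_k$, and $M_S=\prod_{k\in S}M_k$. The output distribution of a channel $W$ is $W_x$ for the input $x$, and $\mu W$ for the input distribution $\mu$. A superscript $n$ on a distribution, channel or density denotes its $n$-fold product. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\circ$ is the entrywise product of matrices. We use Schur's inequality $\|A\circ B\|\le\|A\|\,\|B\|$.

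The quadratic Wasserstein distance $d_W$ is defined by $d_W(\nu,\rho)^2=\min\bbE|V-\Gamma|^2$, where the minimum is over couplings of $V\sim\nu$ and $\Gamma\sim\rho$. Its square is jointly convex. If $\rho$ has a density, the minimum is attained with $V$ a function of $\Gamma$ \cite{Brenier}. We also need Talagrand's inequality in the following form \cite{Talagrand,OttoVillani}. If $\rho$ has density $e^{-\phi}$ with $\nabla^2\phi\succeq\kappa I$, then for every $\nu$
\be\label{eq:talagrand}
D(\nu\|\rho)\ge\frac\kappa2\,d_W(\nu,\rho)^2 .
\ee

\subsection{Multiple-Access Channel Problem Setup}

An $(n,M_1,\dots,M_K,\eps)$ code assigns a codeword of length $n$ to each of the $M_k$ messages of user $k$. Its decoder must recover \emph{every} message tuple with probability at least $1-\eps$. Let $\calR(n,\eps)$ be the set of non-negative rate tuples for which such a code exists with $M_k\ge e^{nR_k}$. The capacity region $\Cmax$ is the closure of the set of tuples that, for every $\eps>0$, lie in $\calR(n,\eps)$ for all large $n$. We consider two kinds of memoryless channels.

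\subsubsection{Discrete channels}
There are two users, with inputs $X=X_1$ and $Y=X_2$, and the alphabets $\calX,\calY,\calZ$ are finite. The channel has \emph{distinct rows} if the distributions $W_{xy}$ are all different. For a pair of input distributions $p=(p_1,p_2)$, let
\be\label{eq:J_discrete}
J_1(p)=\min I(X;Y,Z),\qquad J_2(p)=\min I(Y;X,Z),\qquad J_{12}(p)=\min\big[I(X;Y)+I(X,Y;Z)\big].
\ee
Each minimum is taken separately over the couplings of $p_1$ and $p_2$. These functions are continuous in $p$. Let $\calJ(W)$ be the set of non-negative rate pairs such that
\be\label{eq:region_discrete}
R_S\le\sum_uP_U(u)\,J_S(p_u)\quad\text{for all non-empty }S\subseteq\{1,2\},
\ee
for some time-sharing variable $U$ and pairs $p_u$. By Carath\'eodory's theorem, four values of $U$ suffice. Using the independent coupling in \eqref{eq:J_discrete} would give the average-error region.

\subsubsection{Gaussian channels}
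There are $K$ users with real inputs, and the output is
\be
Z=\sum_{k=1}^Kh_kX_k+N,\qquad N\sim\calN(0,I_m).
\ee
The signatures $h_k\in\bbR^m$ are unit vectors. Every codeword of user $k$ has squared norm at most $nP_k$, where $P_k>0$. Let $H=[h_1,\dots,h_K]$, let $G=H^TH$, and let $G_S$ be the principal submatrix of $G$ indexed by $S$. Define
\be\label{eq:J_gaussian}
J_S=\min_{\Sigma}\left[\frac12\log\det(I+\Sigma G_S)+\frac12\log\frac{\prod_{k\in S}P_k}{\det\Sigma}\right],
\ee
where $\Sigma$ ranges over the positive definite matrices with diagonal $(P_k)_{k\in S}$. For these channels, $\calJ(W)$ denotes the set of non-negative tuples with $R_S\le J_S$ for all non-empty $S$.

\section{Reverse Wringing}\label{sec:reverse}

\subsection{Motivation and Definition}

Let $p_1,\dots,p_K$ be single-letter input distributions, and let $L$ be the density of one of their couplings with respect to their product. Let $\mu_k$ be the distribution of the codeword of user $k$. We would like a coupling $\pi$ of the $\mu_k$ that behaves like $n$ copies of the single-letter coupling. The quantity that will enter the converse is the \emph{defect}
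\be
\Delta_L(\pi)=D(\pi\|\mu_1\times\dots\times\mu_K)-\bbE_\pi[\log L^n].
\ee
If $\mu_k=p_k^n$, then the i.i.d. coupling has defect zero. An actual codebook is far from $p_k^n$, but a noisy observation of a good codebook is nearly i.i.d. We therefore move the problem to such observations.

\begin{definition}\label{def:probe}
A \emph{probe system} for $L$ consists of channels $\Phi_1,\dots,\Phi_K$ and a positive function $\tilL$ such that:
\begin{enumerate}
\item $\Phi_k$ adds non-degenerate Gaussian noise to a vector-valued function of $x_k$, and $\rho_k=p_k\Phi_k$ has finite second moment;
\item $\tilL$ is the density of a coupling of $\rho_1,\dots,\rho_K$ with respect to their product, and $|\log\tilL|$ grows at most quadratically;
\item $\int\tilL\,d(\Phi_{1,x_1}\times\dots\times\Phi_{K,x_K})=L(x)$ for every $x$.
\end{enumerate}
\end{definition}

The last condition says that $\tilL$ is a deconvolution of $L$. It can be met when the dependence described by $L$ is weak enough.

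\subsection{The Reverse Wringing Lemma}

\begin{lemma}\label{lemma:reverse}
Fix a probe system for $L$, and finitely supported distributions $\mu_k$ on input sequences of length $n$. Let $\nu_k=\mu_k\Phi_k^n$, and let $T_k$ be the optimal transport map from $\rho_k^n$ to $\nu_k$. Let $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ have density $\tilL^n$ with respect to $\prod_k\rho_k^n$, and put $V_k=T_k(\Gamma_k)$. Then there is a coupling $\pi$ of $\mu_1,\dots,\mu_K$ such that
\be\label{eq:reverse}
\Delta_L(\pi)\le\bbE\big[\log\tilL^n(\Gamma)-\log\tilL^n(V)\big].
\ee
\end{lemma}

\begin{IEEEproof}
Apply the maps $T_k$ to the law of $\Gamma$ and to the product of its marginals. By data processing,
\be\label{eq:dpi}
D\Big(P_V\Big\|\prod_k\nu_k\Big)\le\bbE[\log\tilL^n(\Gamma)]<\infty.
\ee
Let $f$ be the density of $P_V$ with respect to $\prod_k\nu_k$. For a tuple $x$ of input sequences, let $\Phi_x^n$ be the joint law of the $K$ probe outputs. Set
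\be
\bar f(x)=\int f\,d\Phi^n_x,\qquad\pi(x)=\bar f(x)\prod_k\mu_k(x_k).
\ee
Since $V_k\sim\nu_k$, the integral of $f$ against $\prod_{j\ne k}\nu_j$ equals one almost everywhere. Hence $\pi$ has marginals $\mu_k$. The log-sum inequality and the third condition of Definition~\ref{def:probe} give
\be
\bar f(x)\log\frac{\bar f(x)}{L^n(x)}\le\int f\log\frac{f}{\tilL^n}\,d\Phi_x^n .
\ee
Averaging over $\prod_k\mu_k$ gives $\Delta_L(\pi)\le D(P_V\|\prod_k\nu_k)-\bbE[\log\tilL^n(V)]$. Now use \eqref{eq:dpi}.
\end{IEEEproof}

Whenever we apply the lemma, we write
\be
\xi_k=V_k-\Gamma_k,\qquad w_k^2=\bbE|\xi_k|^2=d_W(\nu_k,\rho_k^n)^2.
\ee
Each displacement $\xi_k$ depends on $\Gamma_k$ alone. We will see that, for this reason, the right side of \eqref{eq:reverse} has no term of first order in the $w_k$.

\subsection{Relationship to Hypercontractivity}

The wringing dependence is controlled by hypercontractivity, and it was asked in \cite[Sec.~VII]{Kosut} whether reverse hypercontractivity has a related role. In its entropic form \cite{LCCV}, reverse hypercontractivity asserts that any given marginals have a coupling that is close to a reference coupling. Lemma~\ref{lemma:reverse} is a statement of this type, for marginals that resemble the reference only after noise is added. In the Gaussian case we also gain from centering the codebooks. An analogous gain for the Gaussian reverse hypercontractive inequality was found for even functions in \cite{NakamuraTsuji}. We do not use the results of \cite{LCCV,NakamuraTsuji} in the proofs.

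\section{Finite Blocklength Bounds}\label{sec:fbl}

We begin with a form of Fano's inequality. The arguments are those of \cite{Liu2019} and \cite{PV2014}. We repeat them because we need arbitrary message distributions.

\begin{lemma}\label{lemma:fano}
For a discrete or Gaussian MAC and $\eps\in(0,1)$, there is a constant $c_\eps$ with the following property. For every $(n,M_1,\dots,M_K,\eps)$ code and every distribution of the message tuple $I$,
\be\label{eq:fano}
H(I|Z^n)\le c_\eps\sqrt n .
\ee
Consequently, let $\mu_k$ be the law of user $k$'s codeword under a uniform message. Under every coupling $\pi$ of the $\mu_k$,
\be\label{eq:fano_sum}
\log M_{[K]}\le D\Big(\pi\Big\|\prod_k\mu_k\Big)+I(X_1^n,\dots,X_K^n;Z^n)+c_\eps\sqrt n .
\ee
For two users we also have the following bound, and the same with the users exchanged:
\be\label{eq:fano_one}
\log M_1\le I(X^n;Y^n)+I(X^n;Z^n|Y^n)+c_\eps\sqrt n .
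\ee
\end{lemma}

\begin{IEEEproof}
Let $f_i$ be the indicator of the decoding set of the tuple $i$, and let $W_i$ be the output distribution when $i$ is sent.

Consider a discrete channel, and let $\delta=n^{-1/2}$. Let $T_i$ be the operator that resamples each output symbol from its marginal under $W_i$, independently with probability $\delta$. Reverse hypercontractivity for product measures \cite{Mossel2013} states that $\bbE\log T_if\ge\delta^{-1}\log\bbE[f^\delta]$ under $W_i$, for all $f\ge0$. Thus $\bbE\log T_if_i\ge\delta^{-1}\log(1-\eps)$. Let $T$ be the $n$-fold tensor power of the operator $f\mapsto f+\delta\sum_zf(z)$. Then $Tf_i\ge T_if_i$ and $\sum_iTf_i\le(1+\delta|\calZ|)^n$. Therefore
\be
H(I|Z^n)\le-\bbE\log\frac{Tf_I(Z^n)}{(1+\delta|\calZ|)^n}\le\Big(|\calZ|+\log\frac1{1-\eps}\Big)\sqrt n .
\ee

For a Gaussian channel, let $\imath_i=\log(dW_i/dP_{Z^n})$. Its gradient at $z^n$ is the noiseless signal of $i$ minus the conditional mean of the noiseless signal given $z^n$. The squared norm of this gradient is at most $Cn$, where $C=4(\sum_k\sqrt{P_k})^2$. By the Gaussian Poincar\'e inequality, $\imath_i$ has variance at most $Cn$ under $W_i$. Chebyshev's inequality then gives
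\be
\int f_i\,dP_{Z^n}\ge\frac{1-\eps}{2}\exp\left\{-D(W_i\|P_{Z^n})-\sqrt{\frac{2Cn}{1-\eps}}\right\}.
\ee
The left sides sum to at most one, so the mean of their negative logarithms is at least $H(I)$. This gives \eqref{eq:fano}.

Finally, draw the codewords from $\pi$. Given them, draw each user's message independently and uniformly among the messages with that codeword. Each message is then uniform. The bounds \eqref{eq:fano_sum} and \eqref{eq:fano_one} follow from \eqref{eq:fano} and data processing.
\end{IEEEproof}

The next bound is a one-shot achievability result. It controls all message tuples at once through a high moment of the error probability. Let $W_x(z)$ denote the channel density, and let $B(x,x')=\int\sqrt{W_xW_{x'}}$.

\begin{lemma}\label{lemma:achievability}
Fix integers $M_k\ge1$, a number $\beta\in(0,1)$, and distributions $\mu_k$ on input sets $\calA_k$. Assume the following.
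\begin{enumerate}
\item For each non-empty $S$ there is a function $q_S(x,z)\ge0$ with $\int q_S(x,z)\prod_{k\in S}d\mu_k(x_k)\le1$ for all $x_{S^c}$ and $z$.
\item Each $\calA_k$ has a symmetric relation, called closeness, such that two independent draws from $\mu_k$ are close with probability at most $1/(8KM_k)$. Moreover, $B(x,x')\le\beta$ whenever $x_k$ and $x_k'$ are not close for some $k$.
\end{enumerate}
Let $\ell=\lceil\log(2^{K+2}M_{[K]})\rceil$. Then there is a code with $M_k$ codewords in $\calA_k$ whose maximal probability of error is at most
\be\label{eq:achievability}
\sup_xW_x\big\{z:q_S(x,z)<2^KM_S/\beta\text{ for some }S\big\}+e(\ell+1)^K\beta .
\ee
\end{lemma}

\begin{IEEEproof}
Draw $2M_k$ codewords from $\mu_k$ for each $k$, all independently. Let $x(i)$ be the codeword tuple with index tuple $i$. Call $j$ a \emph{candidate} for $z$ if $q_S(x(j),z)\ge2^KM_S/\beta$ for all non-empty $S$. Call it a \emph{rival} of $i$ at $z$ if in addition $W_{x(j)}(z)\ge W_{x(i)}(z)$ and $B(x(i),x(j))\le\beta$. Let $e_i$ be the probability, given the codebooks, that $i$ has a rival at $Z\sim W_{x(i)}$.

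Let $Z_1,\dots,Z_\ell$ be conditionally independent outputs for the input $x(i)$. By the union bound,
\be\label{eq:moment}
\bbE[e_i^\ell]\le\sum_{j^1,\dots,j^\ell}\bbP(j^t\text{ is a rival of }i\text{ at }Z_t\text{ for all }t\in[\ell]).
\ee
Fix $j^1,\dots,j^{t-1}$. Condition on $Z_1,\dots,Z_{t-1}$ and on the codewords that appear in $i,j^1,\dots,j^{t-1}$. There are at most $\ell$ such codewords for each user, and the first $t-1$ events in \eqref{eq:moment} are now determined. Classify $j^t$ by the set $S$ of users for which its index has not yet appeared.

For non-empty $S$ there are at most $2^KM_S\ell^{K-|S|}$ choices of $j^t$. The new codewords are independent of $Z_t$ and of the conditioning. By Markov's inequality, each choice is a candidate with probability at most $\beta/(2^KM_S)$. For empty $S$ there are at most $\ell^K$ choices. Each is a rival with probability at most $\beta$, because $W_x\{W_{x'}\ge W_x\}\le B(x,x')$. The conditional probabilities therefore sum to at most $(\ell+1)^K\beta$. Summing out $j^\ell,\dots,j^1$ in turn gives
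\be
\bbE[e_i^\ell]\le\big((\ell+1)^K\beta\big)^\ell .
\ee
Hence the probability that $e_i>e(\ell+1)^K\beta$ for some $i$ is at most $2^KM_{[K]}e^{-\ell}\le1/4$.

Delete every codeword that is close to another codeword of the same user. The expected number of deletions for user $k$ is at most $M_k/(2K)$. Thus, with probability at least $1/2$, every user retains $M_k$ codewords. Choose codebooks with both properties, and decode to the most likely candidate among the retained tuples. An error occurs only if the transmitted tuple is not a candidate or has a rival.
\end{IEEEproof}

\section{Asymptotic Results}\label{sec:asymptotic}

We state the three theorems together and prove them in the subsections that follow. The first places no limit on the strength of the interference.

\begin{theorem}\label{thm:general}
For a two-user discrete MAC with distinct rows, $\Cmax$ is the closure of $\bigcup_n\frac1n\calJ(W^n)$. For these channels, and for every two-user Gaussian MAC, every $\eps\in(0,1)$ satisfies
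\be\label{eq:strong}
\calR(n,\eps)\subseteq\Cmax+O(1/\sqrt n).
\ee
\end{theorem}

The other two theorems identify the region. We say that $\calJ(W)$ is \emph{exact} for a channel if $\Cmax=\calJ(W)$ and, for every $\eps\in(0,1)$, both of the following hold:
\begin{itemize}
\item $\calR(n,\eps)\subseteq\calJ(W)+O(1/\sqrt n)$;
\item each fixed point of $\calJ(W)$ is within $O(1/\sqrt n)$ of $\calR(n,\eps)$.
\end{itemize}

\begin{theorem}\label{thm:gaussian}
For a Gaussian MAC with any number of users and any powers, $\calJ(W)$ is exact if $\|G-I\|\le1/3$. In this case $\Cmax$ is strictly smaller than the average-error capacity region, unless $G=I$.
\end{theorem}

For a discrete channel, let $C_1(y)$ be the capacity of the point-to-point channel $x\mapsto W_{xy}$. Let $g_1(W)$ be the largest of the numbers $C_1(y)$ minus the second largest, so that $g_1(W)=0$ in case of a tie. Define $g_2(W)$ by exchanging the users.

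\begin{theorem}\label{thm:discrete}
Let $W^{(1)}$ and $W^{(2)}$ be point-to-point discrete channels, each with at least two inputs, positive entries, and linearly independent rows. Let $W^0_{xy}=W^{(1)}_x\times W^{(2)}_y$. There are constants $\eta_0,C_0>0$, depending only on $W^0$, with the following property. If $W$ is a MAC on the same alphabets and
\be\label{eq:conditions}
\eta:=\max_{x,y,z}|W_{xy}(z)-W^0_{xy}(z)|<\eta_0,\qquad\min\{g_1(W),g_2(W)\}>C_0\eta^2,
\ee
then $\calJ(W)$ is exact.
\end{theorem}

The conditions \eqref{eq:conditions} define an open set. The gaps $g_1,g_2$ are typically of order $\eta$, so the second condition excludes few channels. Prop.~\ref{prop:generic} makes this precise.

\subsection{Proof of Thm.~\ref{thm:general}}\label{sec:general_proof}

We first show that $\calJ(W)\subseteq\Cmax$ for a discrete channel with distinct rows. Fix $p$, and restrict the input alphabets to its supports. For every coupling $\pi$,
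\be\label{eq:variational}
I(X;Y,Z)=\sup_{\Theta}\bbE\log\frac{\Theta(X|Y,Z)}{p_1(X)},
\ee
where $\Theta$ ranges over the positive conditional distributions. The expectation is linear in $\pi$ and concave in $\Theta$. By the minimax theorem we may exchange the supremum with the minimum over $\pi$. Let $\Theta$ be a limit point of a maximizing sequence, and put $q_1=\Theta/p_1$. Then $\sum_xp_1(x)q_1(x,y,z)=1$, and $\bbE\log q_1\ge J_1(p)$ under every coupling. Taking the independent coupling shows that $q_1>0$ wherever $W>0$. Construct $q_2$ in the same way, and construct $q_{12}$ from $\Theta(x,y|z)/(p_1(x)p_2(y))$. Linear programming duality for the transportation problem gives functions $a_S,b_S$ with
\be\label{eq:dual}
\sum_zW_{xy}(z)\log q_S(x,y,z)\ge a_S(x)+b_S(y),\qquad\bbE_{p_1}[a_S]+\bbE_{p_2}[b_S]\ge J_S(p).
\ee

Now let $(R_1,R_2)$ satisfy \eqref{eq:region_discrete}. Fix a sequence $u^n$ whose type is within $O(1/n)$ of $P_U$. Let $\calA_k$ be the set of sequences in the support of $\prod_tp_{u_t,k}$ for which the count of each pair $(u,x_k)$ is within $c\sqrt n$ of its mean. Choose $c$ so that this set has probability at least $1/4$, and let $\mu_k$ be the product distribution conditioned on it. Give each user with $R_k=0$ one fixed codeword in $\calA_k$.

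We apply Lemma~\ref{lemma:achievability} to the remaining users, with $\beta=n^{-3}$ and $M_k=\lceil e^{nR_k-s_n}\rceil$. As the function $q_S$ we use the product of the single-letter functions, divided by $16$ to allow for the conditioning. By \eqref{eq:dual}, for \emph{every} input in $\calA_1\times\calA_2$, its logarithm has mean at least $nR_S-O(\sqrt n)$ and variance $O(n)$. By Chebyshev's inequality, \eqref{eq:achievability} is below $\eps$ once $s_n/\sqrt n$ and $n$ are large enough.

Call two sequences close if their Hamming distance is at most $\sqrt n$. Since the rows are distinct, inputs that are not close have $B\le e^{-c'\sqrt n}\le\beta$ for large $n$. Two draws from $\mu_k$ are close with probability at most $\exp\{-nH(X_k|U)+o(n)\}$. Also $R_k\le H(X_k|U)$, by \eqref{eq:region_discrete}. Thus the lemma applies with $s_n=\delta n$ for any small $\delta>0$, which proves $\calJ(W)\subseteq\Cmax$.

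We record a refinement for later use. If $W$ has positive entries and $R_k>0$, then $R_k<H(X_k|U)$. Indeed, under the independent coupling the output and the other input do not determine $X_k$. In this case $s_n$ may be a constant multiple of $\sqrt n$, so each point of $\calJ(W)$ is within $O(1/\sqrt n)$ of $\calR(n,\eps)$.

The channel $W^n$ also has distinct rows, so $\frac1n\calJ(W^n)\subseteq\Cmax$ for every $n$. Conversely, take an $(n,M_1,M_2,\eps)$ code. Lemma~\ref{lemma:fano} says that $\log M_S\le J_S(\mu_1,\mu_2)+c_\eps\sqrt n$, where $J_S$ is computed for $W^n$. Hence the pair with entries $\max\{0,\log M_k-c_\eps\sqrt n\}$ belongs to $\calJ(W^n)$. This proves both claims for discrete channels.

Finally, take a code for a two-user Gaussian channel. Perturb its codewords within the power constraints, so that the $M_1M_2$ noiseless signals are distinct and the maximal error is at most $\eps'=(1+\eps)/2$. Consider finer and finer finite quantizations $\hat Z$ of $Z^n$. The sets of message distributions with $H(I|\hat Z)<c_{\eps'}\sqrt n+1$ are open and increasing, and by \eqref{eq:fano} they cover the simplex. By compactness, one quantization works for all message distributions. After a further refinement, the discrete MAC from the messages to $\hat Z$ has distinct rows. For this MAC with uniform inputs, $J_S\ge\log M_S-c_{\eps'}\sqrt n-1$. Its codes are admissible codes for the Gaussian channel, so the first part of the proof gives \eqref{eq:strong}.

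\subsection{Proof of Thm.~\ref{thm:gaussian}}

Let $r=\|G-I\|\le1/3$. We first examine \eqref{eq:J_gaussian} for $S=[K]$, and write $J=J_{[K]}$. The objective tends to infinity as $\det\Sigma\to0$, so a minimizer $\Sigma$ exists. The gradient of the objective is
\be\label{eq:gradient}
\tfrac12\big[(\Sigma+G^{-1})^{-1}-\Sigma^{-1}\big]=-\tfrac12(\Sigma+\Sigma G\Sigma)^{-1}.
\ee
Only the diagonal of $\Sigma$ is constrained, so at the minimizer
\be\label{eq:riccati}
\Sigma+\Sigma G\Sigma=\Psi=\diag(\psi_1,\dots,\psi_K),\qquad\psi_k\ge P_k .
\ee
The matrix $\diag(P_k)$ satisfies \eqref{eq:riccati} only if $G=I$. Otherwise $J<\frac12\log\det(I+\diag(P_k)G)$, and the right side is the average-error sum capacity \cite{Verdu1986}. Thus the last claim of the theorem follows from the first.

Let $L$ be the density of $\calN(0,\Sigma)$ with respect to $\prod_k\calN(0,P_k)$, and let $Q=\calN(0,I+H\Sigma H^T)$. Then for every $x\in\bbR^K$,
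\be\label{eq:gaussian_identity}
\log L(x)+D(W_x\|Q)=J+\frac12\sum_k\Big(\frac1{P_k}-\frac1{\psi_k}\Big)(x_k^2-P_k).
\ee
Indeed, $D(W_x\|Q)$ is a constant plus $\frac12x^T(\Sigma+G^{-1})^{-1}x$, so the quadratic terms agree by \eqref{eq:gradient} and \eqref{eq:riccati}. The constants agree because both sides have mean $J$ under $\calN(0,\Sigma)$. For a general set $S$, define $L_S$ and $Q_S$ in the same way for the channel that contains only the users in $S$.

\subsubsection{Achievability}
Let $\mu_k$ be $\calN(0,P_k)^n$ conditioned on $nP_k-c\sqrt n\le|x_k^n|^2\le nP_k$. For large $c$ and $n$, this event has probability at least $1/4$. Let
\be
q_S=4^{-K}\prod_{t=1}^n\frac{L_S(x_{S,t})\,W_{x_t}(z_t)}{Q_S\big(z_t-\sum_{k\notin S}h_kx_{k,t}\big)} .
\ee
This satisfies the first condition of Lemma~\ref{lemma:achievability}. By \eqref{eq:gaussian_identity}, for every admissible input, $\log q_S$ has mean at least $nJ_S-O(\sqrt n)$ and variance $O(n)$. Call two sequences close if their squared distance is at most $\sqrt n$. The probability of closeness decays faster than any exponential in $n$, and inputs that are not close have $B\le e^{-(1-r)\sqrt n/8}$. Take $\beta=n^{-K-1}$ and argue as in Sec.~\ref{sec:general_proof}. It follows that each point of $\calJ(W)$ is within $O(1/\sqrt n)$ of $\calR(n,\eps)$.

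\subsubsection{Converse}
We must show that $\log M_S\le nJ_S+O(\sqrt n)$. Fix the messages of the users outside $S$ and subtract their signals. Since $\|G_S-I\|\le r$, it suffices to treat $S=[K]$. The right side of \eqref{eq:fano_sum} is unchanged by translating a codebook. Thus we may assume that each $\mu_k$ has mean zero and that $\bbE|X_k^n|^2\le nP_k$. Write the mutual information in \eqref{eq:fano_sum} as $\bbE[D(W^n_{X^n}\|Q^n)]-D(P_{Z^n}\|Q^n)$, and apply \eqref{eq:gaussian_identity}. For every coupling $\pi$ we obtain
\be\label{eq:gaussian_master}
\log M_{[K]}\le nJ+\Delta_L(\pi)-D(P_{Z^n}\|Q^n)+c_\eps\sqrt n .
\ee
It remains to find a coupling whose defect is at most $D(P_{Z^n}\|Q^n)$.

Let $v_k=(G^{-1})_{kk}$. Let $F$ be the symmetric matrix with zero diagonal and
\be
F_{jk}=\Sigma_{jk}\frac{\sqrt{(P_j+v_j)(P_k+v_k)}}{P_jP_k},\qquad j\ne k .
\ee
The following estimates do not depend on the powers or on $K$. They are proved in Appendix~\ref{app:matrix}.

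\begin{lemma}\label{lemma:matrix}
Let $\theta=r/(1-r)$. Then $\|F\|\le\theta$ and $\Sigma+G^{-1}\preceq(1-r)^{-1}\diag(P_k+v_k)$.
\end{lemma}

Let $p_k=\calN(0,P_k)$. Let $\Phi_k$ map $x_k$ to $(x_k+\sqrt{v_k}N_k)/\sqrt{P_k+v_k}$, where $N_k$ is standard Gaussian. Then $\rho_k=\calN(0,1)$. Let $\tilL$ be the density of $\calN(0,I+F)$ with respect to $\calN(0,I)$.

To see that this is a probe system, take independent inputs $X_k\sim p_k$. Each $X_k$ equals $P_k/\sqrt{P_k+v_k}$ times its probe output, plus an independent Gaussian. Reweighting the probe outputs by $\tilL$ therefore gives $X$ the law $\calN(0,\Sigma)$. Hence $\bbE[\tilL|X=x]=L(x)$ for almost every $x$. The left side is a Gaussian integral, so equality holds for every $x$.

Let $\pi$ be the coupling given by Lemma~\ref{lemma:reverse}, and put $\Omega=(I+F)^{-1}-I$. Since $\log\tilL(v)$ is a constant minus $\frac12v^T\Omega v$,
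\be\label{eq:defect_expansion}
\Delta_L(\pi)\le\sum_{j,k}\Omega_{jk}\,\bbE\langle\xi_j,\Gamma_k\rangle+\frac12\sum_{j,k}\Omega_{jk}\,\bbE\langle\xi_j,\xi_k\rangle .
\ee
Now $\xi_j$ is a function of $\Gamma_j$, and $\bbE[\Gamma_k|\Gamma_j]=(I+F)_{kj}\Gamma_j$. The matrix $\Omega(I+F)=-F$ has zero diagonal, so the first sum vanishes.

For the second sum, expand each function $\xi_k$ into its Hermite components $\xi_k^{(l)}$. There is no component of degree zero, because $\nu_k$ has mean zero. With inner products taken in $L^2$ of the standard Gaussian measure,
\be
\sum_{j,k}\Omega_{jk}\,\bbE\langle\xi_j,\xi_k\rangle=\sum_{l\ge1}\sum_{j,k}\big(\Omega\circ I+\Omega\circ F^{\circ l}\big)_{jk}\big\langle\xi_j^{(l)},\xi_k^{(l)}\big\rangle .
\ee
Since $(I+F)^{-1}\preceq(I-F)/(1-\theta^2)$, the diagonal entries of $\Omega$ are at most $\theta^2/(1-\theta^2)$. The spectrum of $\Omega$ lies in an interval of half-length $\theta/(1-\theta^2)$. Adding a multiple of $I$ to $\Omega$ does not change $\Omega\circ F^{\circ l}$, so Schur's inequality gives $\|\Omega\circ F^{\circ l}\|\le\theta^{l+1}/(1-\theta^2)$. Substituting in \eqref{eq:defect_expansion},
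\be\label{eq:gaussian_defect}
\Delta_L(\pi)\le\frac{\theta^2}{1-\theta^2}\sum_kw_k^2=\frac{r^2}{1-2r}\sum_kw_k^2 .
\ee

Next we bound the output divergence. Apply the decorrelator $G^{-1}H^T$ to each output symbol, and divide its $k$th coordinate by $\sqrt{P_k+v_k}$. This produces $K$ sequences of length $n$. The $k$th sequence involves only the codeword of user $k$ and the noise, so it has law $\nu_k$ \emph{whatever the coupling}. Under $Q^n$, the $K$ sequences are jointly Gaussian and each is standard. By Lemma~\ref{lemma:matrix}, their joint covariance is at most $(1-r)^{-1}I$. Any coupling of these two joint laws couples $\nu_k$ with $\rho_k^n$ for every $k$. Thus data processing and \eqref{eq:talagrand} give
\be\label{eq:gaussian_gain}
D(P_{Z^n}\|Q^n)\ge\frac{1-r}{2}\sum_kw_k^2 .
\ee
The inequality $2r^2\le(1-r)(1-2r)$ is equivalent to $r\le1/3$. Hence \eqref{eq:gaussian_master}, \eqref{eq:gaussian_defect} and \eqref{eq:gaussian_gain} give $\log M_{[K]}\le nJ+c_\eps\sqrt n$. This completes the proof.

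\subsection{Proof of Thm.~\ref{thm:discrete}}\label{sec:discrete_proof}

In this subsection and in Appendices~\ref{app:minimizers}--\ref{app:generic}, $c$ and $C$ denote positive constants that depend only on $W^0$ and may change from line to line. We take $\eta_0$ as small as needed. The matrix $W^0$ is a Kronecker product, so its rows are linearly independent. We may therefore assume that all entries of $W$ and $W^0$ are at least some $\omega>0$, and that
\be\label{eq:injective}
\|\zeta W\|_1\ge c\|\zeta\|_1\quad\text{for every signed measure }\zeta\text{ on }\calX\times\calY .
\ee
In particular the rows of $W$ are distinct, and achievability was proved in Sec.~\ref{sec:general_proof}.

For weights $\lambda=(\lambda_1,\lambda_2,\lambda_{12})\ge0$, let $J_\lambda=\max_p\sum_S\lambda_SJ_S(p)$. We will show that every $(n,M_1,M_2,\eps)$ code satisfies
\be\label{eq:discrete_goal}
\sum_S\lambda_S\big(\log M_S-c_\eps\sqrt n\big)\le nJ_\lambda\quad\text{for all }\lambda\ge0 .
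\ee
By the separating hyperplane theorem, some convex combination of the vectors $(J_S(p))_S$ then dominates the vector $\frac1n(\log M_S-c_\eps\sqrt n)_S$. This is the required converse.

Let $p$ have full support, and let $\pi_S$ attain $J_S(p)$. Let $L_S$ be its density with respect to $p_1\times p_2$. Let $Q_S$ be the conditional law of $Z$ given $X_{S^c}$ under $\pi_S$. Thus $Q_1$ depends on $y$, $Q_2$ depends on $x$, and $Q_{12}=\pi_{12}W$. The first lemma below takes the place of \eqref{eq:gaussian_identity}. The second takes the place of \eqref{eq:gaussian_defect} and \eqref{eq:gaussian_gain}. They are proved in Appendices~\ref{app:minimizers} and~\ref{app:probes}.

\begin{lemma}\label{lemma:minimizers}
For every $p$ with full support and every $S$, we have $|L_S-1|\le C\eta$, and there are functions $a_S,b_S$ such that
\be\label{eq:discrete_identity}
\log L_S(x,y)+D(W_{xy}\|Q_S)=a_S(x)+b_S(y)\quad\text{for all }x,y.
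\ee
Given $\lambda\ge0$ and $\tau>0$, one can choose $p$ with full support so that $\sum_S\lambda_S(a_S(x)+b_S(y))\le J_\lambda+\tau$ for all $x,y$.
\end{lemma}

\begin{lemma}\label{lemma:probes}
Let $p$ have full support, and let $\mu_1,\mu_2$ be distributions on $\calX^n,\calY^n$. There are numbers $w_1,w_2\ge0$, and for each $S$ a coupling $\pi$ of $\mu_1,\mu_2$, such that
\be\label{eq:probes}
\Delta_{L_S}(\pi)-D_S(\pi)\le C(\eta w_1w_2+\eta^2w_1^2+\eta^2w_2^2)-c\sum_{k\in S}w_k^2 .
\ee
Here $D_S(\pi)=\bbE\big[D(P_{Z^n|X^n_{S^c}}\|Q_S^n)\big]$, and the numbers $w_1,w_2$ do not depend on $S$.
\end{lemma}

By symmetry and scaling, assume that $\lambda_1+\lambda_{12}=1$ and $\alpha:=\lambda_2+\lambda_{12}\le1$. We distinguish two cases according to a constant $C'$.

Suppose first that $\alpha\ge C'\eta^2$. Choose $p$ as in Lemma~\ref{lemma:minimizers}. By Lemma~\ref{lemma:fano} and \eqref{eq:discrete_identity}, for each $S$ and every coupling $\pi$ of the codebooks,
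\be
\log M_S-c_\eps\sqrt n\le\sum_{t=1}^n\bbE[a_S(X_t)+b_S(Y_t)]+\Delta_{L_S}(\pi)-D_S(\pi).
\ee
The sum over $t$ depends only on the marginals $\mu_1,\mu_2$. We may therefore use a different coupling for each $S$, namely the one from Lemma~\ref{lemma:probes}. The left side of \eqref{eq:discrete_goal} is then at most
\be
n(J_\lambda+\tau)+C(\eta w_1w_2+\eta^2w_1^2+\eta^2w_2^2)-c(w_1^2+\alpha w_2^2).
\ee
We have $C\eta w_1w_2\le\frac c2w_1^2+\frac{C^2}{2c}\eta^2w_2^2$. Thus the terms involving $w_1,w_2$ have a non-positive sum, if $\eta_0$ is small and $C'$ is large. Fix such a $C'$. Letting $\tau\to0$ gives \eqref{eq:discrete_goal}.

Now suppose that $\alpha<C'\eta^2$. Use the independent coupling in Lemma~\ref{lemma:fano}. Since the channel is memoryless, the left side of \eqref{eq:discrete_goal} is at most $n$ times the maximum, over independent $X,Y$, of
\be\label{eq:small_weight}
I(X;Z|Y)+\lambda_{12}I(Y;Z)+\lambda_2I(Y;Z|X)\le I(X;Z|Y)+\alpha I(Y;Z|X).
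\ee
Let $y^\star$ maximize $C_1(y)$, and let $\delta=\bbP(Y\ne y^\star)$. Then
\be
I(X;Z|Y)\le C_1(y^\star)-\delta g_1(W),\qquad I(Y;Z|X)\le\bbE[D(W_{XY}\|W_{Xy^\star})]\le\delta\log\frac1\omega .
\ee
With $C_0=C'\log(1/\omega)$, the quantity in \eqref{eq:small_weight} is at most $C_1(y^\star)$. On the other hand, taking $p_2$ to be the point mass at $y^\star$ shows that $J_\lambda\ge C_1(y^\star)$. This proves \eqref{eq:discrete_goal} in the second case.

\section{Example Multiple-Access Channels}\label{sec:examples}

\subsection{Gaussian Channels}

Let $K=2$ and $\langle h_1,h_2\rangle=r$. If $\Sigma$ has correlation coefficient $\varrho$, then the objective in \eqref{eq:J_gaussian} equals
\be
\frac12\log\left[(1-r^2)P_1P_2+\frac{1+P_1+P_2+2\varrho r\sqrt{P_1P_2}}{1-\varrho^2}\right].
\ee
Minimizing over $\varrho$ gives \eqref{eq:two_user}. The minimizer has the sign opposite to $r$. Thus the sum rate is limited by the exponentially rare codeword pairs whose signals partly cancel at the receiver.

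Some restriction on $G$ is necessary. If $P_1=P_2=P\to0$, the right side of \eqref{eq:two_user} is $\frac12\log(1+2P+(1-2r^2)P^2+O(P^3))$. Time division achieves $\frac12\log(1+2P)$ under maximal error. Hence the constant $1/3$ in Thm.~\ref{thm:gaussian} cannot be replaced by any number above $1/\sqrt2$.

The theorem also covers many users at a receiver with many antennas. Let the signatures be independent and uniform on the unit sphere, with $K/m\to b\le1/42$. Then $\|G-I\|\to2\sqrt b+b<1/3$ in probability \cite{BaiYin}. With probability tending to one, $\Cmax=\calJ(W)$ simultaneously for all choices of the powers.

\subsection{Nearly Parallel Discrete Channels}

The next result shows that Thm.~\ref{thm:discrete} covers most channels near $W^0$, and that the two error criteria usually differ there. It is proved in Appendix~\ref{app:generic}.

\begin{proposition}\label{prop:generic}
Let $W^0$ be as in Thm.~\ref{thm:discrete}. Draw $W$ uniformly from the channels whose entries are within $\bar\eta$ of those of $W^0$. As $\bar\eta\to0$, with probability tending to one, \eqref{eq:conditions} holds and the maximal-error sum capacity is strictly below the average-error sum capacity.
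\end{proposition}

For a concrete case, take two independent binary symmetric channels with crossover probability $\gamma\in(0,1/2)$. Suppose that both crossover probabilities rise to $\gamma+\delta$ when both users send a one. Then $g_1=g_2=\frac\delta2\log\frac{1-\gamma}\gamma+o(\delta)$, so $\Cmax=\calJ(W)$ for all small $\delta>0$. The functional \eqref{eq:functional} of Appendix~\ref{app:generic} equals
\be
\delta\left[4(1-2\gamma)^3-2\log\frac{1-\gamma}\gamma\right]+O(\delta^2).
\ee
The bracket is negative, so for small $\delta$ this channel has a smaller sum capacity under maximal error than under average error.

\section{Conclusion}\label{sec:conclusion}

For the two families of weakly interfering channels considered here, the maximal-error capacity region is obtained by letting an adversary couple the inputs, at a price equal to the dependence that it creates. Codebooks could try to deny the adversary this coupling. Reverse wringing shows that, on these channels, they would lose at least as much rate as they gain.

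Several cases remain outside our results. The best constant in Thm.~\ref{thm:gaussian} lies between $1/3$ and $1/\sqrt2$. The scalar Gaussian MAC has no decorrelator, and for it we obtain the strong converse \eqref{eq:strong} but no formula for the region. We have not estimated the constants in Thm.~\ref{thm:discrete}, and we do not know whether its tie-breaking condition is needed. Discrete channels with repeated rows, such as the binary adder channel, are not covered. There two codeword pairs can produce exactly the same output distribution, and the pairwise test in Lemma~\ref{lemma:achievability} fails.

\appendices

\section{Proof of Lemma~\ref{lemma:matrix}}\label{app:matrix}

The matrix $A=G-I$ has zero diagonal, and $G^{-1}\preceq(I-A)/(1-r^2)$. Also $v_k\ge1/G_{kk}$. Hence
\be\label{eq:v_bounds}
1\le v_k\le\frac1{1-r^2}.
\ee
Let $\Xi=\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$. Equation \eqref{eq:riccati} becomes $\Xi^2-\Xi=\Psi^{1/2}G\Psi^{1/2}$. As $\Xi$ is positive definite,
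\be
\Xi=\tfrac12I+\big(\tfrac14I+\Psi^{1/2}G\Psi^{1/2}\big)^{1/2}.
\ee
The square root is operator monotone, and $(1-r)I\preceq G\preceq(1+r)I$. Since $\Sigma=\Psi^{1/2}\Xi^{-1}\Psi^{1/2}$, it follows that
\be\label{eq:sandwich}
\diag(\sigma_k^-)\preceq\Sigma\preceq\diag(\sigma_k^+),
\ee
where $\sigma_k^\pm$ is the positive solution of $\sigma+(1\mp r)\sigma^2=\psi_k$. In particular $\sigma_k^-\le P_k\le\sigma_k^+$.

Write $\psi_k=P_k+t_kP_k^2$, so that $t_kP_k^2=(\Sigma G\Sigma)_{kk}$. By the Cauchy--Schwarz inequality, $P_k^2\le v_k(\Sigma G\Sigma)_{kk}$. Thus $t_k\ge1-r^2$. In the other direction,
\be
\Xi_{kk}^2-\Xi_{kk}\le(\Xi^2-\Xi)_{kk}=\psi_k,\qquad\Xi_{kk}=\psi_k(\Sigma^{-1})_{kk}\ge\psi_k/P_k\ge1 .
\ee
Hence $(\psi_k/P_k)^2-\psi_k/P_k\le\psi_k$, which says that $t_k\le1$. The equations defining $\sigma_k^\pm$ now give
\begin{align}
\sigma_k^+-P_k&=\frac{(t_k-1+r)P_k^2}{1+(1-r)(\sigma_k^++P_k)}\le\frac{rP_k^2}{1+P_k},\label{eq:sigma_plus}\\
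P_k-\sigma_k^-&=\frac{(1+r-t_k)P_k^2}{1+(1+r)(\sigma_k^-+P_k)}\le\frac{r(1+r)P_k^2}{1+P_k}.
\end{align}
By \eqref{eq:v_bounds}, $P_k+v_k\le(1+P_k)/(1-r^2)$. Both right sides are therefore at most $\theta P_k^2/(P_k+v_k)$. Subtract $\diag(P_k)$ in \eqref{eq:sandwich}, and multiply on the left and right by $\diag(\sqrt{P_k+v_k}/P_k)$. This gives $-\theta I\preceq F\preceq\theta I$. Finally, by \eqref{eq:sigma_plus} and \eqref{eq:v_bounds},
\be
\Sigma+G^{-1}\preceq(1+r)\diag(P_k)+\frac{I}{1-r}\preceq\frac{\diag(P_k+v_k)}{1-r}.
\ee

\section{Proof of Lemma~\ref{lemma:minimizers}}\label{app:minimizers}

Each objective in \eqref{eq:J_discrete} has the form $I(X;Y)+I(X_S;Z|X_{S^c})$. The second term is Lipschitz on the set of couplings, because $W$ is positive. At a coupling with a zero entry, the first term has derivative $-\infty$ in the direction of the independent coupling. Thus $\pi_S$ is positive. Up to a function of $x$ plus a function of $y$, the derivative of the objective with respect to $\pi(x,y)$ is the left side of \eqref{eq:discrete_identity}. Lagrange multipliers give \eqref{eq:discrete_identity}. Averaging it under $\pi_S$ shows that $\bbE_{p_1}[a_S]+\bbE_{p_2}[b_S]=J_S(p)$.

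Next we bound $L_S$, uniformly in $p$. Let $D^{\rm s}(\nu,\nu')=D(\nu\|\nu')+D(\nu'\|\nu)$. A channel $W'$ whose entries are at least $\omega$ is a mixture in which a useless channel has weight $\omega$. By convexity, data processing and Pinsker's inequality,
\be\label{eq:sdpi}
D^{\rm s}(\nu,\nu')-D^{\rm s}(\nu W',\nu'W')\ge\omega D^{\rm s}(\nu,\nu')\ge\omega\|\nu-\nu'\|_1^2 .
\ee

Take $S=\{1,2\}$, and let $\bar p=p_1\times p_2$ and $\zeta=\pi_S-\bar p$. Summation against $\zeta$ annihilates every function of the form $a(x)+b(y)$, including $D(W^0_{xy}\|\bar pW^0)$. Also $D(W_{xy}\|Q_S)=D(W^0_{xy}\|\pi_SW^0)+O(\eta)$. Summing \eqref{eq:discrete_identity} against $\zeta$ therefore gives
\be
D^{\rm s}(\pi_S,\bar p)-D^{\rm s}(\pi_SW^0,\bar pW^0)\le C\eta\|\zeta\|_1 .
\ee
By \eqref{eq:sdpi}, $\|\zeta\|_1\le C\eta$. Hence $D(W_{xy}\|Q_S)=D(W^0_{xy}\|\bar pW^0)+O(\eta)$.

Take $S=\{1\}$, and let $\nu_y=\pi_S(\cdot|y)$. Here $D(W_{xy}\|Q_S)=D(W_x^{(1)}\|\nu_yW^{(1)})+O(\eta)$. Subtract \eqref{eq:discrete_identity} at $y'$ from \eqref{eq:discrete_identity} at $y$, and sum against $\nu_y-\nu_{y'}$. The result is
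\be
D^{\rm s}(\nu_y,\nu_{y'})-D^{\rm s}(\nu_yW^{(1)},\nu_{y'}W^{(1)})\le C\eta\|\nu_y-\nu_{y'}\|_1 .
\ee
By \eqref{eq:sdpi}, the $\nu_y$ are within $C\eta$ of each other, and so of their average $p_1$. Hence $D(W_{xy}\|Q_S)=D(W_x^{(1)}\|p_1W^{(1)})+O(\eta)$. The case $S=\{2\}$ is symmetric.

In all three cases, \eqref{eq:discrete_identity} now shows that $L_S(x,y)=f(x)g(y)e^{O(\eta)}$ for some positive $f,g$. The marginal constraints imply that each of $f(x)\bbE[g]$, $g(y)\bbE[f]$ and $\bbE[f]\bbE[g]$ is $e^{O(\eta)}$. Therefore $L_S=e^{O(\eta)}$, as claimed.

For the last assertion, let $\tau'=\tau/(|\calX|+|\calY|)$, and let $p$ maximize
\be\label{eq:barrier}
\sum_S\lambda_SJ_S(p)+\tau'\sum_x\log p_1(x)+\tau'\sum_y\log p_2(y).
\ee
The maximizer exists and has full support. Use the posterior under $\pi_S$ as the choice of $\Theta$ in \eqref{eq:variational} and its analogues. With \eqref{eq:discrete_identity}, this gives for every $p'$
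\be\label{eq:minorant}
J_S(p')\ge\bbE_{p_1'}[a_S]+\bbE_{p_2'}[b_S]-\sum_{k\in S}D(p_k'\|p_k),
\ee
with equality at $p'=p$. Thus $p$ remains a maximizer when each $J_S$ in \eqref{eq:barrier} is replaced by this smooth lower bound. Let $a=\sum_S\lambda_Sa_S$ and $b=\sum_S\lambda_Sb_S$. Differentiating in the direction from $p_1$ to the point mass at $x$ gives
\be
a(x)-\bbE_{p_1}[a]+\tau'\Big(\frac1{p_1(x)}-|\calX|\Big)=0 .
\ee
Hence $a(x)\le\bbE_{p_1}[a]+\tau'|\calX|$, and likewise $b(y)\le\bbE_{p_2}[b]+\tau'|\calY|$. Since $\bbE_{p_1}[a]+\bbE_{p_2}[b]\le J_\lambda$, the assertion follows.

\section{Proof of Lemma~\ref{lemma:probes}}\label{app:probes}

\subsection{The Probes}

Let $\Phi_{1,x}=\calN(\sigma e_x,I)$ on $\bbR^{\calX}$, where $e_x$ is a standard basis vector and $\sigma\in(0,1/2]$. Define $\Phi_2$ on $\bbR^\calY$ in the same way, and let $\Phi=\Phi_1\times\Phi_2$. The negative logarithm of the density of any mixture $\nu\Phi_k$ has Hessian at least $(1-\sigma^2)I$. Hence \eqref{eq:talagrand} holds with $\kappa=1/2$ for every product of such mixtures.

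Let $\varphi_{xy}$ be the density of $\Phi_{xy}$ with respect to the standard Gaussian measure. Bounding the divergence by the $\chi^2$-divergence, for any distributions $\nu,\nu'$ on $\calX\times\calY$,
\be\label{eq:probe_divergence}
D(\nu\Phi\|\nu'\Phi)\le\|\nu-\nu'\|_1^2\;\bbE_{\calN(0,I)}\left[\frac{\max_{x,y}(\varphi_{xy}-1)^2}{\min_{x,y}\varphi_{xy}}\right].
\ee
The expectation tends to zero with $\sigma$. By \eqref{eq:injective} and Pinsker's inequality, we can fix $\sigma$, depending only on $W^0$, so that $D(\nu\Phi\|\nu'\Phi)\le D(\nu W\|\nu'W)$ for all $\nu,\nu'$. That is, $W$ is less noisy than $\Phi$ in the sense of \cite{KornerMarton}. It follows that
\be\label{eq:less_noisy}
D(\nu\Phi^n\|\nu'\Phi^n)\le D(\nu W^n\|\nu'W^n)
\ee
for every distribution $\nu$ and every product distribution $\nu'$ on $(\calX\times\calY)^n$. To see this, replace $W$ by $\Phi$ in one coordinate at a time. At each step apply the chain rule with that coordinate last, and use the single-letter inequality conditionally on the other outputs.

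For $g\in\bbR^\calX$ let $\chi_x(g)=\sqrt e\,\sin(g_x)/\sin\sigma$, and define $\chi_y(h)$ for $h\in\bbR^\calY$ in the same way. These functions and their gradients are bounded, and $\int\chi_x\,d\Phi_{1,x'}=1(x=x')$. Fix $S$, write $L=L_S$, and set
\be
\tilL(g,h)=1+\sum_{x,y}(L(x,y)-1)\chi_x(g)\chi_y(h).
\ee
Its integral against $\Phi_{xy}$ is $L(x,y)$. Since $\int\chi_x\,d\rho_1=p_1(x)$, we have $\int\tilL(g,h)\,d\rho_1(g)=1$ for every $h$, and similarly in the other variable. By Lemma~\ref{lemma:minimizers}, the function $\tilL-1$, its first derivatives, and its mixed second derivatives in $g$ and $h$ are all bounded by $C\eta$. In particular $\tilL\ge1/2$, and we have a probe system for $L$.

Let $\pi$ be the coupling given by Lemma~\ref{lemma:reverse}. The distances $w_k=d_W(\nu_k,\rho_k^n)$ do not depend on $S$.

\subsection{The Defect}

Let $\phi=\log\tilL$. Fix a time $t$, and let $g,h,g',h'$ denote the $t$th symbols of $\Gamma_1,\Gamma_2,V_1,V_2$. The contribution of time $t$ to \eqref{eq:reverse} is the mean of
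\be
[\phi(g,h)-\phi(g',h)]+[\phi(g,h)-\phi(g,h')]-[\phi(g',h')-\phi(g',h)-\phi(g,h')+\phi(g,h)].
\ee
Given $\Gamma_1$, both $g$ and $g'$ are fixed, and $h$ has density $\tilL(g,\cdot)$ with respect to $\rho_2$. The conditional mean of the first bracket is therefore the divergence between the probability densities $\tilL(g,\cdot)$ and $\tilL(g',\cdot)$. By the $\chi^2$ bound, it is at most $C\eta^2|g-g'|^2$. The second bracket is treated in the same way. The third is at most $C\eta|g-g'|\,|h-h'|$ in absolute value. Summing over $t$ and using the Cauchy--Schwarz inequality,
\be\label{eq:discrete_defect}
\Delta_L(\pi)\le C(\eta^2w_1^2+\eta^2w_2^2+\eta w_1w_2).
\ee

\subsection{The Output Divergence}

For $S=\{1,2\}$, apply \eqref{eq:less_noisy} with $\nu=\pi$ and $\nu'=\pi_S^n$, and discard one of the two probe outputs. By \eqref{eq:talagrand},
\be\label{eq:gain_sum}
D_S(\pi)\ge\max_kD(\nu_k\|\rho_k^n)\ge\tfrac18(w_1^2+w_2^2).
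\ee

For $S=\{1\}$, condition on $Y^n=y^n$. Apply \eqref{eq:less_noisy} to the conditional laws of the inputs under $\pi$ and under $\pi_S^n$, and keep the first probe output. Then use \eqref{eq:talagrand}, and average over $y^n$ using the convexity of $d_W^2$. This gives
\be\label{eq:gain_partial}
D_S(\pi)\ge\tfrac14d_W(\nu_1,\bar\nu)^2,\qquad\bar\nu=\sum_{y^n}\mu_2(y^n)\prod_{t=1}^n\pi_S(\cdot|y_t)\Phi_1 .
\ee
We must compare $\bar\nu$ with $\rho_1^n$. For $h\in\bbR^\calY$, define a distribution on $\calX$ by
\be
m_h(x)=p_1(x)\Big[1+\sum_y(L(x,y)-1)\chi_y(h)\Big].
\ee
The mean of $m_h$ is $\pi_S(\cdot|y)$ when $h\sim\Phi_{2,y}$, and it is $p_1$ when $h\sim\rho_2$. Therefore the memoryless channel $h\mapsto m_h\Phi_1$ maps $\nu_2$ to $\bar\nu$, and maps $\rho_2^n$ to $\rho_1^n$. By \eqref{eq:talagrand} and \eqref{eq:probe_divergence},
\be
d_W(m_h\Phi_1,m_{h'}\Phi_1)^2\le C\|m_h-m_{h'}\|_1^2\le C\eta^2|h-h'|^2 .
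\ee
Averaging over an optimal coupling of $\nu_2$ and $\rho_2^n$ gives $d_W(\bar\nu,\rho_1^n)\le C\eta w_2$. By the triangle inequality and \eqref{eq:gain_partial},
\be\label{eq:gain_one}
D_S(\pi)\ge\tfrac18w_1^2-C\eta^2w_2^2 .
\ee
The case $S=\{2\}$ is symmetric. Combining \eqref{eq:discrete_defect} with \eqref{eq:gain_sum} or \eqref{eq:gain_one} proves \eqref{eq:probes}.

\section{Proof of Prop.~\ref{prop:generic}}\label{app:generic}

Fix $y\ne y'$. Consider the direction in channel space that changes each row $W_{xy}$, $x\in\calX$, by $W^0_{xy}$ minus the uniform distribution, and leaves the other rows unchanged. Along this direction $C_1(y')$ is constant and $C_1(y)$ is convex. Half a step backward from $W^0$ mixes these rows equally with a useless channel. This reduces $C_1(y)$ by at least half of the capacity of $W^{(1)}$, which is positive. By continuity and convexity, $C_1(y)$ has slope at least $c$ in this direction throughout a neighborhood of $W^0$.

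Each line in this direction therefore meets the set $\{|C_1(y)-C_1(y')|\le C_0\bar\eta^2\}$ in length $O(\bar\eta^2)$ within that neighborhood. By Fubini's theorem, this set has probability $O(\bar\eta)$. A union bound over pairs of symbols, for both users, shows that \eqref{eq:conditions} holds with probability $1-O(\bar\eta)$.

Now suppose that \eqref{eq:conditions} holds and that the two sum capacities are equal. By Thm.~\ref{thm:discrete}, some $p$ has $J_{12}(p)$ at least equal to the average-error sum capacity. Then $p$ maximizes $I(X,Y;Z)$ over independent inputs, and the independent coupling $\bar p=p_1\times p_2$ attains $J_{12}(p)$. By \eqref{eq:discrete_identity}, applied on the supports of $p$, the function $D(W_{xy}\|\bar pW)$ has the form $a(x)+b(y)$ there.

As $\bar\eta\to0$, $p$ tends to the pair $p^0$ of capacity-achieving inputs of $W^{(1)}$ and $W^{(2)}$. This pair is unique because the rows are linearly independent. Choose distinct $x_0,x_1$ in the support of $p_1^0$, and distinct $y_0,y_1$ in the support of $p_2^0$. For a function $f$ of $(x,y)$, let $\partial f=\sum_{i,j\in\{0,1\}}(-1)^{i+j}f(x_i,y_j)$. For small $\bar\eta$,
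\be
\partial D(W_{xy}\|\bar pW)=0=\partial D(W^0_{xy}\|\bar pW^0).
\ee
Let $E=W-W^0$, $\bar p^0=p_1^0\times p_2^0$, and $Q^0=\bar p^0W^0$. A first-order expansion in $E$ shows that $\Lambda(E)=o(\bar\eta)$, where
\be\label{eq:functional}
\Lambda(E)=\partial\sum_z\left[E_{xy}(z)\log\frac{W^0_{xy}(z)}{Q^0(z)}-W^0_{xy}(z)\frac{(\bar p^0E)(z)}{Q^0(z)}\right].
\ee
This linear functional is not identically zero. Indeed, let every row of $E$ equal $v=\partial W^0_{xy}$, which is a non-zero vector whose entries sum to zero. The first term vanishes because $\partial\log W^0_{xy}(z)=0$, and so $\Lambda(E)=-\sum_zv(z)^2/Q^0(z)<0$. Hence the channels with $\Lambda(E)=o(\bar\eta)$ have probability tending to zero.

\end{document}
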